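# HOW MANY OBSERVATIONS DOES A NONLINEAR REGRESSION QUANTILE FIT EXACTLY? THE EFFECTS OF CURVATURE AND LONG RANGE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

A regression quantile in a linear model with $p$ parameters can be chosen to fit $p$ observations exactly. In a nonlinear model it may fit fewer. We determine how often this happens in a smooth, identified, correctly specified model with an intercept. The errors are a function, regular at the quantile, of a Gaussian sequence whose correlations $\rho(j)$ decay polynomially and whose spectral density is bounded away from zero. For $1\le k\le p-1$, the probability that the $\alpha$th quantile fits exactly $p-k$ observations is $(C_k+o(1))\kappa_n^k$; for $k=p-1$ we require $n\alpha$ to stay away from the integers. With independent and identically distributed regressors having a density bounded below on a compact convex set, $\kappa_n=n^{-1/2}$, whatever the memory of the errors. With a time trend and long range dependence of Hermite rank $m$, $\kappa_n$ is of order $\rho(n)^{m/2}$. The constant $C_k$ is an explicit functional of the second fundamental form of the model, and we characterize when it is positive.

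## 1. INTRODUCTION

A sample quantile can be taken to be one of the observations. Koenker and Bassett (1978) extended this fact to linear regression: with $p$ parameters, a regression quantile can be chosen to pass through $p$ data points. Their finite sample density formula rests on this property, as does the computation of the regression rank scores of Gutenbrunner and Jurečková (1992).

Nonlinear regression quantiles were studied by Jurečková and Procházka (1994) for independent and identically distributed (i.i.d.) errors and by Oberhofer and Haupt (2016) for weakly dependent errors. Jurečková (2008) treated the associated rank scores. Mukherjee (2000) allowed random regressors and long range dependent (L.R.D.) errors. To support the analogy with order statistics, Section 2 of that paper states that the number $Z$ of zero residuals equals $p$ with probability one, provided that every system of $p$ fitting equations has a unique solution. The inequality $Z\le p$, which is what the asymptotic representations of that paper use, is correct. The reverse inequality is not, as Example 1 below shows.

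Numerical analysts have long known that a nonlinear $\ell_1$ fit can have fewer than $p$ zero residuals for particular data. The minimum is then not strongly unique, and strong uniqueness is the standard condition for quadratic convergence of the algorithm of Osborne and Watson (1971). See Cromme (1978) and Jittorntrum and Osborne (1980), and see Koenker and Park (1996) for computation at general quantiles. To our knowledge, the probability of this event under a correctly specified model has not been determined, even for i.i.d. errors. The usual asymptotic theory cannot detect it, because that theory replaces the model by its tangent plane.

We obtain the leading term of $P(Z=p-k)$ under the assumptions of Sections 2 and 3. The simplest case has an intercept, one further parameter, i.i.d. regressors, and $n\alpha$ bounded away from the integers. If the curvature is nonzero, then

$$P(Z=1)\sim\frac{\text{curvature of the model}}{\sqrt{2\pi}}\times\frac{\{\alpha(1-\alpha)\}^{1/2}}{f(F^{-1}(\alpha))\,n^{1/2}},$$

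where $F$ and $f$ are the distribution function and density of the errors. The curvature is the intrinsic curvature familiar from Beale (1960) and Bates and Watts (1980). In general each missing zero costs a factor $\kappa_n$, the order of a weighted empirical process whose weights are the second fundamental form of the model. Long memory increases this factor under a time trend, but not under i.i.d. regressors.

A heuristic explains the formula. After the intercept is minimized out, the derivative of the criterion rises mostly by jumps, which occur where a second residual vanishes. A fraction of order $\kappa_n$ of the rise can occur continuously between the jumps. The event $Z=1$ says that zero is crossed during such a continuous stretch.

The proof counts stationary points, in the spirit of the density formulas of Koenker and Bassett (1978) and Skovgaard (1990). Portnoy (2012) combined the first of these with a local limit expansion in the linear model. Wang, Díaz, and Jiang (2026) applied Kac–Rice formulas to full sets of active equations in a nonsmooth problem with Gaussian data. Our problem has three further difficulties. The event has vanishing probability, it concerns the global minimizer of a nonconvex criterion, and the score is a dependent sum that need not have a density. We use a thin subsample to supply a local limit theorem without disturbing the curvature, and we count stationary points in cubes of side much smaller than $1/n$.

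Section 2 defines the curvature functionals, and Section 3 gives the assumptions on the errors and the design. Section 4 contains the main theorem and Section 5 some examples. The counting argument is in the Appendix.

## 2. NONLINEAR REGRESSION QUANTILES, EXACT FITS, AND CURVATURE

Consider the model

$$Y_i=h(\beta,X_i)+\epsilon_i,\quad 1\le i\le n,\qquad h(u,x)=u_0+\tilde h(\tilde u,x), \tag{2.1}$$

where $u=(u_0,\tilde u')'\in\mathbb R\times\Theta$, $\Theta\subset\mathbb R^d$, and $p=1+d$. A tilde on a $p$-vector denotes its last $d$ coordinates. The regressors may depend on $n$. They take values in a set $\mathcal X$ and have a limiting distribution $\mu$, specified in Section 3.

Fix $\alpha\in(0,1)$ and put

$$r_i(u):=Y_i-h(u,X_i),\qquad Q(u):=\sum_{i=1}^n r_i(u)\{\alpha-I(r_i(u)\le0)\}.$$

Let $\hat\beta_n(\alpha)$ be any measurable global minimizer of $Q$, and let

$$Z:=\#\{i;\ r_i(\hat\beta_n(\alpha))=0\}.$$

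Minimization over $u_0$ alone shows that at most $n\alpha$ residuals are negative and at most $n(1-\alpha)$ are positive. Hence $Z\ge1$ when $n\alpha$ is not an integer.

Write $g(u,x)$ and $\ddot h(u,x)$ for the gradient and Hessian of $h$ in $u$, and $g(x):=g(\beta,x)$. The first coordinate of $g$ is one, and the first row and column of $\ddot h$ are zero. We assume the following.

(H.1) $\Theta$ is compact with $\tilde\beta$ in its interior, $\mathcal X$ is a compact convex subset of a Euclidean space with nonempty interior, and $\tilde h$ is $C^4$ on a neighborhood of $\Theta\times\mathcal X$.

(H.2) The matrix $V:=\int gg'\,d\mu$ is positive definite. For $\tilde u\ne\tilde\beta$, the function $\tilde h(\tilde u,\cdot)-\tilde h(\tilde\beta,\cdot)$ is not constant on $\mathcal X$.

Define

$$\Gamma(t):=\int\ddot h(\beta,x)\,\{g(x)'V^{-1}t\}\,\mu(dx),\qquad W(u,x):=\ddot h(u,x)-\Gamma(g(u,x)),$$

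and $W(x):=W(\beta,x)$. Each entry of $W(\cdot)$ is orthogonal in $L^2(\mu)$ to every coordinate of $g$; in particular, $\int W\,d\mu=0$. Thus $W$ is the second fundamental form at $\beta$ of the surface $u\mapsto h(u,\cdot)$ in $L^2(\mu)$. Let $\mathcal N$ be the linear span of the matrices $W(x)$, $x\in\mathcal X$.

Fix $1\le k\le d$ and put $l:=p-k$. Let $M$ be an $l\times p$ matrix and $K$ a symmetric $p\times p$ matrix. If $M$ has rank $l$, an orthonormal basis adapted to $\ker M$ shows that

$$\left|\det\begin{pmatrix}M&0\\K&M'\end{pmatrix}\right|=\det(MM')\,\big|\det(K|_{\ker M})\big|, \tag{2.2}$$

where $K|_{\ker M}$ is the restricted quadratic form. Let $\Psi(M,K)$ equal (2.2) if $M$ has rank $l$ and $K|_{\ker M}$ is positive definite, and let it be zero otherwise. With $M(x_1,\dots,x_l)$ denoting the matrix with rows $g(x_j)'$, define

$$\Phi_k(K):=\frac1{l!\,\det V}\int\Psi(M(x_1,\dots,x_l),K)\,\mu(dx_1)\cdots\mu(dx_l). \tag{2.3}$$

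**LEMMA 2.1.** *The function $\Psi$ is Lipschitz on bounded sets and positively homogeneous of degree $k$ in $K$. If $K$ is nonnegative definite, $\Phi_k(K)$ is the $k$th elementary symmetric function of the eigenvalues of $V^{-1}K$.*

**Proof.** The determinant on the left of (2.2) is a polynomial that vanishes on the boundary of the open set $\{\Psi>0\}$. This gives the Lipschitz property, and homogeneity is clear.

For positive definite $K$ we have $\Psi(M,K)=\det K\,\det(MK^{-1}M')$. By the Cauchy–Binet formula, the integral of $\det(MK^{-1}M')/l!$ is the $l$th elementary symmetric function of the eigenvalues of $K^{-1}V$. This proves the last assertion for such $K$, and the general case follows by continuity. ∎

## 3. LONG RANGE DEPENDENCE, ERROR ASSUMPTIONS, AND DESIGNS

(E.1) $\epsilon_i=G(\eta_i)$, where $G$ is measurable and $\{\eta_i\}$ is a stationary Gaussian sequence with standard normal marginals. Its spectral density is bounded away from zero, and its correlations satisfy $\rho(j)=O(j^{-\theta_0})$ for some $\theta_0>0$.

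(E.2) The distribution function $F$ of $\epsilon_1$ satisfies $F(y_\alpha)=\alpha$ for some $y_\alpha$. The preimage under $G$ of some open interval containing $y_\alpha$ is a nonempty finite union of disjoint intervals, each of which $G$ maps onto that interval by a $C^2$ diffeomorphism.

Condition (E.1) allows independent $\eta_i$ and long memory fractional Gaussian noise. Condition (E.2) holds for $C^2$ functions $G$ with $G'>0$ and also, for example, for $G(z)=z^2$. It implies that $F$ has a density $f$ near $y_\alpha$, with $q:=f(y_\alpha)>0$.

Let $H_j$ be the $j$th Hermite polynomial and $J_j:=E[I(\epsilon_1\le y_\alpha)H_j(\eta_1)]$. The Hermite rank at $y_\alpha$ is $m:=\min\{j\ge1;\ J_j\ne0\}$.

We consider three designs. Each comes with a rate $\kappa_n$ and a random integrator $\mathcal B$.

(D.1) *Random regressors.* The $X_i$ are i.i.d. and independent of $\{\eta_i\}$, and their law $\mu$ has a density bounded away from zero on $\mathcal X$. Here $\kappa_n:=n^{-1/2}$, and $\mathcal B$ is Gaussian white noise with intensity $\alpha(1-\alpha)\mu$.

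(D.2) *Trend with short memory.* $X_i=i/n$, $\mu$ is Lebesgue measure on $\mathcal X=[0,1]$, and $\sum_j|\rho(j)|^m<\infty$. Here $\kappa_n:=n^{-1/2}$, and $\mathcal B$ is Brownian motion with variance parameter

$$\sigma_\alpha^2:=\sum_{j\in\mathbb Z}\operatorname{Cov}\{I(\epsilon_0\le y_\alpha),I(\epsilon_j\le y_\alpha)\}.$$

(D.3) *Trend with long memory.* $X_i$ and $\mu$ are as in (D.2), and $\rho(j)=L(j)j^{-\theta}$ with $L$ slowly varying and eventually positive and $0<m\theta<1$. Here

$$\kappa_n:=\left\{\frac{2\,m!\,\rho(n)^m}{(1-m\theta)(2-m\theta)}\right\}^{1/2},$$

and $\mathcal B$ is $J_m/m!$ times the Hermite process of order $m$ and self-similarity index $1-m\theta/2$, standardized to have unit variance at time one.

In the notation of Mukherjee (2000), the last rate is $\tau_nn^{-1/2}$. Under (D.2) and (D.3), the finite dimensional distributions of

$$(n\kappa_n)^{-1}\sum_{i\le nt}\{I(\epsilon_i\le y_\alpha)-\alpha\} \tag{3.1}$$

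converge to those of $\mathcal B(t)$. This is due to Breuer and Major (1983) in the first case and to Dobrushin and Major (1979) and Taqqu (1979) in the second; see also Bai and Taqqu (2018, Theorem 2.6).

## 4. ASYMPTOTIC DISTRIBUTION OF THE NUMBER OF EXACT FITS

Define the matrix valued weighted empirical process at $y_\alpha$, and its limit, by

$$K_n:=\sum_{i=1}^nW(X_i)\{I(\epsilon_i\le y_\alpha)-\alpha\},\qquad\mathcal K:=\int W\,d\mathcal B.$$

**THEOREM 4.1.** *Assume* (H.1), (H.2), (E.1), (E.2), *and one of* (D.1)–(D.3). *Fix $1\le k\le d$. If $k=d$, let $n\to\infty$ through values for which $n\alpha$ is bounded away from the integers.*

(i) *For some $c>0$,*

$$P(Z=p-k)=E\,\Phi_k\!\left(\frac{K_n}{nq}\right)+O(\kappa_n^kn^{-c}).$$

(ii) *Consequently,*

$$\kappa_n^{-k}P(Z=p-k)\to C_k:=q^{-k}E\,\Phi_k(\mathcal K)<\infty.$$

(iii) *$C_k>0$ if and only if there are points $x_1,\dots,x_{p-k}\in\mathcal X$ with linearly independent $g(x_j)$ and a matrix $K\in\mathcal N$ that is positive definite on $\{v;\ g(x_j)'v=0\text{ for all }j\}$.*

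**Proof.** Part (i) is proved in the Appendix.

For (ii), we first show that $K_n/(n\kappa_n)$ converges in law to $\mathcal K$. Under (D.1), condition on the errors and apply Lindeberg's theorem, using $EW(X_1)=0$ and

$$n^{-1}\sum_i\{I(\epsilon_i\le y_\alpha)-\alpha\}^2\to\alpha(1-\alpha)\quad\text{almost surely}.$$

Under (D.2) and (D.3), the convergence of (3.1) gives the result when $W$ is replaced by a step function. By the moment bound (A.3), a uniformly small change in the weights causes a small change in $L^2$, so the result holds for $W$.

All moments of $K_n/(n\kappa_n)$ are bounded, by Lemma A.3(i). Since $\Phi_k$ is continuous and homogeneous of degree $k$, (ii) follows from (i).

For (iii), note that $\mu$ has full support and $\Psi$ is continuous. The stated condition therefore says that $\Phi_k(K)>0$ for some $K\in\mathcal N$. It is necessary because $\mathcal K\in\mathcal N$.

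Under (D.1) and (D.2), $\mathcal K$ is a nondegenerate Gaussian element of $\mathcal N$, so the condition is also sufficient. Here $\sigma_\alpha^2>0$ because, in the decomposition (A.1), the conditional variance of the sum in (3.1) has expectation at least $cn$.

Under (D.3), $\mathcal K$ is a nonzero constant $c_*$ times the $m$-fold Wiener integral of $\int_0^1W(x)e_x^{\otimes m}dx$, where $e_x(v):=(x-v)_+^{-(1+\theta)/2}$ (Taqqu, 1979). Shift the underlying white noise by $\lambda\psi$, with $\psi$ bounded and compactly supported. By the Cameron–Martin theorem, the new law is equivalent to the old one. The shifted $\mathcal K$ is a polynomial in $\lambda$ whose coefficient of $\lambda^m$ is

$$c_*\int_0^1W(x)\langle e_x,\psi\rangle^m\,dx. \tag{4.1}$$

Every smooth function on $[0,1]$ has the form $\langle e_x,\psi\rangle$. To see this, extend it smoothly to $[-1,1]$ so that it vanishes near $-1$, and take a fractional derivative.

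Choose $K\in\mathcal N$ with $\Phi_k(K)>0$. By the density of polynomials, $K=c_*\int Wa\,dx$ for some polynomial $a$. Choose $\psi$ with $\langle e_x,\psi\rangle^m=1+ta(x)$ for a small $t>0$. Since $\int W\,dx=0$, (4.1) equals $tK$. For large $\lambda$, the shifted $\mathcal K$ therefore lies in the open cone $\{\Phi_k>0\}$ with positive probability. The same is then true of $\mathcal K$. ∎

**COROLLARY 4.1.** *Under the assumptions of Theorem* 4.1, *with $n\alpha$ bounded away from the integers,*

$$P(Z\ne p)=C_1\kappa_n+o(\kappa_n).$$

*If $W(x)=w(x)vv'$ for a scalar function $w$ and a fixed vector $v$, then $C_k=0$ for $k\ge2$ and*

$$C_1=\frac{v'V^{-1}v}{2q}\,E\left|\int w\,d\mathcal B\right|. \tag{4.2}$$

*Under* (D.1) *this equals $\{\alpha(1-\alpha)/(2\pi)\}^{1/2}q^{-1}(v'V^{-1}v)\|w\|_{L^2(\mu)}$.*

**Proof.** We have $Z\ge1$, and $P(Z>p)$ decreases faster than any power of $n$ by Lemma A.3(ii). The first assertion follows by summing over $k$. By Lemma 2.1, $\Phi_1(\lambda vv')=\lambda_+\,v'V^{-1}v$ and $\Phi_k(\lambda vv')=0$ for $k\ge2$. Finally, $\int w\,d\mathcal B$ has mean zero, so the mean of its positive part is half that of its absolute value. ∎

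**Remark 4.1.** For $d=1$, the corollary applies with $v=(0,1)'$. The factor $(v'V^{-1}v)\|w\|_{L^2(\mu)}$ is the curvature of the curve $u_1\mapsto\tilde h(u_1,\cdot)$ in $L^2(\mu)$ modulo constants. This gives the formula in the Introduction.

**Remark 4.2.** Under (D.1), neither $\kappa_n$ nor $C_k$ depends on the correlations of the errors. Under (D.3), both do. If the errors themselves are L.R.D. and standard normal, then $m=1$ and $J_1=-q$, so under (D.3) the constants do not depend on $\alpha$. This parallels the first order equivalence of all regression quantiles noted by Mukherjee (2000, Remark 4.5). For independent normal errors, by contrast, $C_k$ is proportional to $\{\alpha(1-\alpha)/q^2\}^{k/2}$.

**Remark 4.3.** Suppose an interior minimizer has $Z<p$. Choose $v\ne0$ orthogonal to the gradients of the zero residuals. Along $v$, the criterion $Q$ grows at most quadratically, so the minimum is not strongly unique. In the setting of Corollary 4.1, strong uniqueness thus fails with probability at least $(C_1+o(1))\kappa_n$.

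**Remark 4.4.** When $C_k=0$, the theorem gives only an upper bound on $P(Z=p-k)$. It does not cover L.R.D. regressors, unbounded designs, or the trend case in which $m\theta=1$ and $\sum|\rho(j)|^m=\infty$.

## 5. EXAMPLES

**Example 1.**

*A Model in Which Every Pair of Observations Can Be Fitted.* Let

$$h(u,x)=u_0+u_1x+\tfrac12x^2\sin u_1,\qquad x\in[0,1],\qquad\beta_1=\pi/2,$$

with standard normal errors satisfying (E.1) and with $\mu$ uniform. For $x\ne x^*$, the derivative of $h(u,x)-h(u,x^*)$ in $u_1$ is $(x-x^*)\{1+\frac12(x+x^*)\cos u_1\}$, which is bounded away from zero. Every pair of fitting equations therefore has a unique solution in $\mathbb R^2$, as required in condition (h.0) of Mukherjee (2000).

Restricting $u_1$ to a large compact interval is harmless. Indeed, $h$ is within $1/2$ of a linear model, so all minimizers over $\mathbb R^2$ lie in a fixed compact set whenever $n^{-1}\sum|\epsilon_i|\le2$. This inequality fails with probability smaller than any power of $1/n$.

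Here $g(x)=(1,x)'$, $v'V^{-1}v=12$, and $w=-P_2/12$, where $P_2(x):=6x^2-6x+1$ has squared norm $1/5$. Take $\alpha=1/2$ and $n$ odd. With i.i.d. regressors, or with a trend and independent errors, (4.2) gives

$$P(Z=1)\sim(20n)^{-1/2}.$$

For the trend with L.R.D. errors, use

$$\int_0^{1-t}P_2(x)P_2(x+t)\,dx=\tfrac15-t+2t^3-\tfrac65t^5$$

to evaluate $\iint P_2(x)P_2(y)|x-y|^{-\theta}dx\,dy$. For every $\alpha$, with $n\alpha$ bounded away from the integers, we obtain

$$P(Z=1)\sim\left\{\frac{\theta(2+\theta)\,\rho(n)}{\pi(1-\theta)(2-\theta)(4-\theta)(6-\theta)}\right\}^{1/2}.$$

For fractional Gaussian noise with Hurst index $0.9$, the right side is about $0.056\,n^{-0.1}$.

**Example 2.**

*Exponential Models.* Let $\mathcal X=[0,1]$ and $h(u,x)=u_0+u_1e^{-u_2x}$, with $u_1$ and $u_2$ in compact intervals not containing zero. The mixed second derivative of $h$ lies in the span of the coordinates of $g$. Hence $W=w\,vv'$ with $v=(0,0,1)'$, where $w\ne0$ is the residual of $\beta_1x^2e^{-\beta_2x}$ after projection on those coordinates. Thus $C_1>0$ is given by (4.2), and $C_2=0$.

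Next let $h(u,x)=u_0+\sum_{j=1}^de^{-u_jx}$, with the $u_j$ in disjoint compact subintervals of $(0,\infty)$. The functions $1$, $xe^{-\beta_jx}$, and $x^2e^{-\beta_jx}$ are linearly independent, so $\mathcal N$ contains $\operatorname{diag}(0,1,\dots,1)$. By Lemma 2.1 and Theorem 4.1(iii), $C_k>0$ for every $1\le k\le d$. Thus every exponent in the theorem is attained.

## REFERENCES

Bai, S. & M.S. Taqqu (2018) How the instability of ranks under long memory affects large-sample inference. *Statistical Science* 33, 96–116.

Bates, D.M. & D.G. Watts (1980) Relative curvature measures of nonlinearity. *Journal of the Royal Statistical Society B* 42, 1–25.

Beale, E.M.L. (1960) Confidence regions in non-linear estimation. *Journal of the Royal Statistical Society B* 22, 41–88.

Breuer, P. & P. Major (1983) Central limit theorems for non-linear functionals of Gaussian fields. *Journal of Multivariate Analysis* 13, 425–441.

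Cromme, L. (1978) Strong uniqueness: A far-reaching criterion for the convergence analysis of iterative procedures. *Numerische Mathematik* 29, 179–193.

Dobrushin, R.L. & P. Major (1979) Non-central limit theorems for non-linear functionals of Gaussian fields. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 50, 27–52.

Gutenbrunner, C. & J. Jurečková (1992) Regression rank scores and regression quantiles. *Annals of Statistics* 20, 305–330.

Jittorntrum, K. & M.R. Osborne (1980) Strong uniqueness and second order convergence in nonlinear discrete approximation. *Numerische Mathematik* 34, 439–455.

Jurečková, J. (2008) Regression rank scores in nonlinear models. arXiv:0805.2300.

Jurečková, J. & B. Procházka (1994) Regression quantiles and trimmed least squares estimators in nonlinear regression models. *Journal of Nonparametric Statistics* 3, 201–222.

Koenker, R. & G. Bassett (1978) Regression quantiles. *Econometrica* 46, 33–50.

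Koenker, R. & B. Park (1996) An interior point algorithm for nonlinear quantile regression. *Journal of Econometrics* 71, 265–283.

Mukherjee, K. (2000) Linearization of randomly weighted empiricals under long range dependence with applications to nonlinear regression quantiles. *Econometric Theory* 16, 301–323.

Oberhofer, W. & H. Haupt (2016) Asymptotic theory for nonlinear quantile regression under weak dependence. *Econometric Theory* 32, 686–713.

Osborne, M.R. & G.A. Watson (1971) On an algorithm for discrete nonlinear $L_1$ approximation. *Computer Journal* 14, 184–188.

Pisier, G. (1986) Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 167–241. Berlin: Springer.

Portnoy, S. (2012) Nearly root-$n$ approximation for regression quantile processes. *Annals of Statistics* 40, 1714–1736.

Skovgaard, I.M. (1990) On the density of minimum contrast estimators. *Annals of Statistics* 18, 779–789.

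Stone, C. (1965) A local limit theorem for nonlattice multi-dimensional distribution functions. *Annals of Mathematical Statistics* 36, 546–551.

Taqqu, M.S. (1979) Convergence of integrated processes of arbitrary Hermite rank. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 50, 53–83.

Wang, P., M. Díaz, & L. Jiang (2026) Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

## APPENDIX: COUNTING MINIMIZERS WITH FEW ZERO RESIDUALS

The assumptions of Theorem 4.1 are in force throughout. A quantity is *negligible* if it decreases faster than every power of $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $\xi\prec a_n$ if $|\xi|\le n^\iota a_n$ w.o.p. for every $\iota>0$. Our unions and sums have polynomially many terms with uniform bounds, so negligible events can be discarded. The constants $c,C>0$ may change from line to line.

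Put $\kappa:=\kappa_n$, $c_0:=\frac12\min(\theta_0,\frac12)$, and $\gamma:=c_0/10$. Then

$$\gamma\le1/40,\qquad cn^{-1/2}\le\kappa\le Cn^{-10\gamma}.$$

Let $\beta_\alpha:=(\beta_0+y_\alpha,\tilde\beta')'$, and let $\mathcal U$ be the ball of radius $n^{-2\gamma}$ about $\beta_\alpha$. Write

$$g_i(u):=g(u,X_i),\qquad b_i(u):=I(r_i(u)\le0),$$

$$T(u):=\sum_i\{b_i(u)-\alpha\}g_i(u),\qquad H(u):=\sum_i\{b_i(u)-\alpha\}\ddot h(u,X_i).$$

Since the spectral density is bounded below, we may enlarge the probability space and write

$$\eta_i=\zeta_i+\sigma\xi_i,\qquad\sigma>0, \tag{A.1}$$

where $\{\zeta_i\}$ is stationary Gaussian and $\{\xi_i\}$ is an independent i.i.d. standard normal sequence. Let $\mathcal G$ be the sigma field generated by $\{\zeta_i\}$ and the regressors. Given $\mathcal G$, the errors are independent with distribution functions $F_i=F(\cdot\mid\zeta_i)$.

Let $z_j(\cdot)$ be the inverse branches of $G$ in (E.2), and let $\phi$ be the standard normal density. Near $y_\alpha$, $F_i$ has density

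$$f_i(y)=\sigma^{-1}\sum_j\phi\{(z_j(y)-\zeta_i)/\sigma\}\,|z_j'(y)|,$$

which is bounded and Lipschitz in $(y,\zeta_i)$. For $u\in\mathcal U$, we have $b_i(u)=I(\epsilon_i\le y_i(u))$, where

$$y_i(u):=h(u,X_i)-h(\beta,X_i)=y_\alpha+O(n^{-2\gamma}).$$

Finally, let $\mathcal I$ be the set of multiples of $\lceil n^{2\gamma}\rceil$ in $\{1,\dots,n\}$. Its size $\nu$ is of order $n^{1-2\gamma}$.

**LEMMA A.1.** *For bounded measurable $\chi$,*

$$n^{-1}\sum_i\{\chi(X_i,\epsilon_i)-E\chi(X_i,\epsilon_i)\}\prec n^{-c_0}.$$

*The same holds for $\chi(X_i,\zeta_i)$ if $\chi$ is also Lipschitz in its second argument. The bounds are uniform over families that depend in a Lipschitz way on a bounded Euclidean parameter. They hold for averages over $\mathcal I$ with $\nu$ in place of $n$.*

**Proof.** The covariance matrix of $(\zeta_1,\dots,\zeta_n)$ has operator norm $O(n^{1-2c_0})$. The average of $\chi(X_i,\zeta_i)$ is an $O(n^{-1/2})$-Lipschitz function of this vector. Apply Gaussian concentration given the regressors, and then Hoeffding's inequality to the regressors.

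For $\chi(X_i,\epsilon_i)$, first apply Hoeffding's inequality given $\mathcal G$. The conditional mean is a Gaussian convolution of a bounded function, and hence is Lipschitz in $\zeta_i$. Uniformity follows from a net of polynomial size. The proof for $\mathcal I$ is the same. ∎

**LEMMA A.2.** *Let $\chi(u,x)$ be an entry of $g(u,x)$ or of $W(u,x)$, and put $T_\chi(u):=\sum_i\{b_i(u)-\alpha\}\chi(u,X_i)$. Then w.o.p., for all $u,v\in\mathcal U$,*

$$\left|T_\chi(u)-T_\chi(v)-nq\left\{\int\chi(\beta,x)g(x)'\mu(dx)\right\}(u-v)\right|\le n^{1-\gamma}|u-v|+n^{2\gamma}. \tag{A.2}$$

**Proof.** The gradient of $E[T_\chi(u)\mid\mathcal G]$ is

$$\sum_if_i(y_i(u))\chi(u,X_i)g_i(u)+\sum_i\{F_i(y_i(u))-\alpha\}\nabla_u\chi(u,X_i).$$

Replacing $u$ by $\beta_\alpha$ changes this by $O(n^{1-2\gamma})$. By Lemma A.1, it therefore equals $nq\int\chi g\,d\mu+O(n^{1-2\gamma})$ throughout $\mathcal U$, w.o.p.

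For fixed $u$ and $v$, the conditionally centered increment is a sum of independent bounded terms with total variance $O(n|u-v|)$. By Bernstein's inequality it is

$$\prec1+(n|u-v|)^{1/2}\le1+n^{1-3\gamma/2}|u-v|+n^{3\gamma/2}.$$

Take a union bound over an $n^{-2}$-net. Moving to the nearest net point changes $b_i$ only if the $i$th residual at that point is $O(n^{-2})$. By Bernstein's inequality, the number of such $i$ is $\prec1$. ∎

Call $u$ *stationary*, with zero set $B=\{i;\ r_i(u)=0\}$ and multipliers $a\in[0,1]^B$, if $\nabla\mathcal L(u)=0$, where

$$\mathcal L(\cdot):=\sum_{i\notin B}\{\alpha-b_i(u)\}r_i(\cdot)+\sum_{i\in B}(\alpha-a_i)r_i(\cdot).$$

If $|B|\le p$, then $T(u)=O(1)$ and $\nabla^2\mathcal L(u)=H(u)+O(1)$ at such a point. Let $M_B(u)$ be the matrix with rows $g_i(u)'$, $i\in B$.

**LEMMA A.3.**

(i) *All moments of $K_n/(n\kappa)$ are bounded.*

(ii) *W.o.p., every minimizer of $Q$ is within $n^{-3\gamma}$ of $\beta_\alpha$, is stationary, and has at most $p$ zero residuals.*

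(iii) *For each fixed $R$,*

$$\sup\{\|H(u)-K_n\|;\ u\in\mathcal U,\ |T(u)|\le R\}\prec n^{1-\gamma}\kappa.$$

**Proof.** (i) Under (D.1), apply Hoeffding's inequality given the errors. Under (D.2) and (D.3), we show that for nonrandom weights $w_i$ and every $j\ge2$,

$$\Big\|\sum_iw_i\{I(\epsilon_i\le y_\alpha)-\alpha\}\Big\|_{L^j}\le C_j\,n\kappa\max_i|w_i|. \tag{A.3}$$

Take $|w_i|\le1$. The fluctuation about the conditional mean given $\mathcal G$ is $O(n^{1/2})$ in $L^j$. The conditional mean is $S:=\sum w_i\chi(\zeta_i)$, where $\chi:=F(y_\alpha\mid\cdot)-\alpha$ has bounded derivatives of all orders. Moreover, $E\chi(\zeta_1)=0$ and $E\chi^{(i)}(\zeta_1)=J_i=0$ for $1\le i<m$.

Regard $S$ as a function of a standard Gaussian vector. Its derivatives of orders $0,\dots,m-1$ have mean zero, and

$$|\nabla^mS|^2\le C\sum_{i,i^*\le n}|\rho(i-i^*)|^m\le C(n\kappa)^2.$$

The Gaussian Poincaré inequality states that $\|S-ES\|_{L^j}\le C_j\|\nabla S\|_{L^j}$ for Hilbert space valued $S$, with the Hilbert–Schmidt norm on the derivative and a constant free of dimension (Pisier, 1986). Applying it $m$ times proves (A.3).

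(ii) The intercept of a minimizer is an $\alpha$-quantile of numbers that differ from the $\epsilon_i$ by bounded amounts. By Lemma A.1, all minimizers therefore lie in a fixed compact set w.o.p. On that set, Lemma A.1 gives, uniformly in $u$,

$$n^{-1}\{Q(u)-Q(\beta_\alpha)\}-\int\int_{y_\alpha}^{h(u,x)-h(\beta,x)}\{F(y)-\alpha\}\,dy\,\mu(dx)\prec n^{-c_0}.$$

By (H.2) and $q>0$, the double integral is at least $c|u-\beta_\alpha|^2$. Hence minimizers are within a distance $\prec n^{-5\gamma}$ of $\beta_\alpha$.

At an interior minimizer, the directional derivative of $Q$ along $v$ is $\max_av'\nabla\mathcal L$. It is nonnegative for every $v$, so by separation $\nabla\mathcal L=0$ for some $a$.

If $p+1$ residuals vanish at a point of $\mathcal U$, the corresponding errors lie in the image of $\mathcal U$ under a smooth map into $\mathbb R^{p+1}$. This has conditional probability zero.

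(iii) Let $T_W$ be the matrix formed from the $T_\chi$ with $\chi$ an entry of $W$. We first find a point $u^*$, lying in $\mathcal U$ w.o.p., such that

$$T(u^*)\prec n\kappa,\qquad T_W(u^*)-K_n\prec n^{1-\gamma}\kappa. \tag{A.4}$$

Under (D.2) and (D.3), take $u^*=\beta_\alpha$ and use (A.3).

Under (D.1), replace $y_\alpha$ in $\beta_\alpha$ by the $\lceil n\alpha\rceil$th order statistic of the errors. By Lemma A.1, $u^*-\beta_\alpha\prec n^{-c_0}$, and $\sum_i\{b_i(u^*)-\alpha\}=O(1)$ w.o.p. Also, the number of indices with $b_i(u^*)\ne b_i(\beta_\alpha)$ is $\prec n^{1-c_0}$. These indicators are functions of the errors alone, and $EW(X_1)=0$. Hoeffding's inequality given the errors yields $T(u^*)\prec n^{1/2}$ and $T_W(u^*)-K_n\prec n^{(1-c_0)/2}$. This proves (A.4).

Now let $u\in\mathcal U$ with $|T(u)|\le R$. Applying (A.2) to the entries of $g$ gives $|u-u^*|\prec\kappa$. For the entries of $W$, the integral in (A.2) vanishes, so $T_W(u)-T_W(u^*)\prec n^{1-\gamma}\kappa$. It remains to note that $H(u)=T_W(u)+\Gamma(T(u))$. ∎

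The next lemma is the local limit theorem supplied by the subsample. Fix $\iota>0$, sufficiently small in terms of $\gamma$ and $p$, and put $s_1:=n^{-1-\gamma}$. Let $\mathcal C$ be the set of $u\in\beta_\alpha+s_1\mathbb Z^p$ whose cube $u+[-s_1/2,s_1/2]^p$ lies in $\mathcal U$.

For an index set $A$, let $\mathcal H_A$ be generated by $\mathcal G$ and $\{\epsilon_i;\ i\notin\mathcal I\cup A\}$. Put

$$T^A(u):=\sum_{i\notin A}\{b_i(u)-\alpha\}g_i(u),\qquad\bar T(u):=E[T(u)\mid\mathcal H_\emptyset].$$

The first coordinate of $T^A(u)$ lies in the lattice $\mathbb L_A:=\mathbb Z-(n-|A|)\alpha$.

Let $\varphi$ be the centered normal density with covariance matrix

$$\Sigma:=\sum_{i\in\mathcal I}F_i(y_\alpha)\{1-F_i(y_\alpha)\}g(X_i)g(X_i)',$$

and define

$$\varphi_\pm(t):=\varphi(t)\pm n^{-\gamma}\nu^{-p/2}I(|t|\le n^\iota\nu^{1/2}).$$

For $D\subset\mathbb R^d$, let $D^+$ be its $n^{-2/3}$-neighborhood, and let $D^-$ be the set of points whose $n^{-2/3}$-neighborhood lies in $D$. Lebesgue measure is written $\operatorname{vol}$.

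**LEMMA A.4.** *Fix $j_0$ and $R$.*

(i) *On a $\mathcal G$-measurable event of overwhelming probability, the following holds up to uniformly negligible additive terms. For all $u\in\mathcal C$, all $A$ with $|A|\le j_0$, all $t\in\mathbb L_A\cap[-R,R]$, and all Borel subsets $D$ of the ball of radius $R$,*

$$\varphi_-(\bar T(u))\operatorname{vol}(D^-)\le P(T^A(u)\in\{t\}\times D\mid\mathcal H_A)\le\varphi_+(\bar T(u))\operatorname{vol}(D^+).$$

(ii) *W.o.p.,*

$$s_1^p\sum_{u\in\mathcal C}\varphi_\pm(\bar T(u))=\frac{1+O(n^{-\gamma/2})}{\det(nqV)}.$$

**Proof.** (i) We first show that, for large $n$, all $u\in\mathcal U$, and all $t\in[-\pi,\pi]\times\mathbb R^d$,

$$\int\{1-\cos t'g(u,x)\}\,\mu(dx)\ge c\min(|t|^2,1). \tag{A.5}$$

For small $t$, this follows from the positive definiteness of $V$. For $t$ in a compact set not containing zero, it follows by continuity. Indeed, if $t'g(x)\in2\pi\mathbb Z$ throughout the connected set $\mathcal X$, then $t'g$ is constant, which forces $t=0$.

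For large $\tilde t$, use that $e'\tilde g(x)$ is nonconstant for each unit vector $e$. One of its partial derivatives is then bounded away from zero on a small cube in $\mathcal X$, and this persists for nearby $e$ and $u$. Finitely many such cubes suffice for all $e$. Along the relevant coordinate, the phase $t'g(u,x)$ is monotone with speed comparable to $|\tilde t|$. Its cosine is therefore nonpositive on a fixed proportion of the cube. This proves (A.5).

For $|\tilde t|\le n^{3/4}$, (A.5) remains true w.o.p. with $\mu$ replaced by the empirical law of $\{X_i;\ i\in\mathcal I\}$. For the trend, the relative error of the Riemann sum is $O(n^{3/4}/\nu)=o(1)$. For (D.1), use Hoeffding's inequality and a net.

Let $\pi_i:=F_i(y_i(u))$. These are bounded away from zero and one when $|\zeta_i|$ is bounded by a constant. By Lemma A.1, a large enough constant excludes an arbitrarily small proportion of $\mathcal I$, w.o.p. The integrand in (A.5) is at most $C\min(|t|^2,1)$, so the excluded indices can be dropped. Thus the conditional characteristic function of $T^A(u)$ has modulus at most

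$$\exp\Big\{-\sum_{i\in\mathcal I\setminus A}\pi_i(1-\pi_i)(1-\cos t'g_i(u))\Big\}\le\exp\{-c\nu\min(|t|^2,1)\} \tag{A.6}$$

for $|t_0|\le\pi$ and $|\tilde t|\le n^{3/4}$. The same argument shows that the eigenvalues of $\Sigma$ are of order $\nu$.

We now smooth as in Stone (1965). Add to the last $d$ coordinates an independent vector $n^{-3/4}\xi$, where $\xi$ has a Schwartz density and a characteristic function supported in the unit ball. The added vector has length at most $n^{-2/3}$ w.o.p. The sum has a density with respect to counting measure on $\mathbb L_A$ times Lebesgue measure, given by Fourier inversion over the range of (A.6).

The frequencies $|t|>n^\iota\nu^{-1/2}$ contribute negligibly. On the remaining frequencies, a third order Taylor expansion shows that this density differs by $O(n^{-1/3}\nu^{-p/2})$ from the normal density with the conditional mean and covariance of $T^A(u)$. That mean is $\bar T(u)+O(1)$, and that covariance is $\Sigma+O(\nu n^{-2\gamma})$. On bounded sets, the smoothed density is therefore

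$$\varphi(\bar T(u))+O(n^{-2\gamma}\nu^{-p/2}).$$

Integration over $D^\pm$ proves (i) when $|\bar T(u)|\le n^\iota\nu^{1/2}$. Otherwise $\varphi(\bar T(u))$ is negligible, and so is the probability, by Hoeffding's inequality.

(ii) Taking conditional expectations and using Markov's inequality shows that w.o.p. $\bar T$ satisfies (A.2) on $\mathcal C$, with the right side multiplied by a constant. Also, $T-\bar T\prec\nu^{1/2}$ uniformly on $\mathcal C$.

Let $u^\dagger\in\mathcal C$ be nearest to a minimizer. By Lemma A.3(ii) and (A.2), $\bar T(u^\dagger)\prec\nu^{1/2}$. Put

$$T^\dagger(u):=\bar T(u^\dagger)+nqV(u-u^\dagger).$$

If either $|\bar T(u)|$ or $|T^\dagger(u)|$ is at most $n^\iota\nu^{1/2}$, then

$$|u-u^\dagger|\le Cn^{\iota-1}\nu^{1/2},\qquad|\bar T(u)-T^\dagger(u)|\le Cn^{\iota-\gamma}\nu^{1/2}.$$

Other points contribute negligibly. Since $|\nabla\varphi|\le C\nu^{-(p+1)/2}$, replacing $\varphi_\pm(\bar T(u))$ by $\varphi(T^\dagger(u))$ changes $s_1^p$ times the sum by $O(n^{-p-\gamma+(p+1)\iota})$. What remains is a Riemann sum for $\int\varphi(T^\dagger(u))\,du=1/\det(nqV)$, with relative error $O(\nu^{-1/2})$. ∎

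Let $\bar K_B:=E[K_n\mid\mathcal H_B]$. By Hoeffding's inequality, uniformly in $|B|\le p$,

$$\bar K_B-K_n\prec\nu^{1/2}\le Cn^{1-\gamma}\kappa. \tag{A.7}$$

Let $\mathcal E$ be the event on which the conclusions of Lemmas A.2–A.4, (A.7), and $K_n\prec n\kappa$ hold, with the factor $n^\iota$ in each relation $\prec$. It has overwhelming probability. Put $\delta:=n^{-\gamma/8}$.

**LEMMA A.5.** *On $\mathcal E$, for large $n$, let $u\in\mathcal U$ be stationary with $|B|=l$ and multipliers in $[\delta,1-\delta]$. Suppose that the least singular value of $M:=M_B(u)$ is at least $\delta/2$ and that all eigenvalues of $H(u)|_{\ker M}$ are at least $\delta n\kappa/2$. Then $u$ is the unique global minimizer of $Q$.*

**Proof.** All minimizers lie in $\mathcal U$, so consider $u+v\in\mathcal U$ with $v\ne0$. If $|v|>n^{-1+3\gamma}$, then (A.2) and $T(u)=O(1)$ give

$$Q(u+v)-Q(u)=\int_0^1v'T(u+tv)\,dt\ge cn|v|^2-Cn^{2\gamma}|v|>0.$$

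Now let $|v|\le n^{-1+3\gamma}$. The check function equals $\max\{(\alpha-a)r;\ 0\le a\le1\}$. Consequently,

$$Q\ge\mathcal L+\delta\sum_{i\in B}|r_i|$$

everywhere, with equality at $u$. Let $v_\perp$ be the component of $v$ orthogonal to $\ker M$. Taylor's formula gives

$$Q(u+v)-Q(u)\ge\{\delta n\kappa/4-Cn|v|-C\}|v|^2+\{\delta^2/2-C\|H(u)\|\,|v|\}|v_\perp|.$$

Here $n|v|\le n^{3\gamma}=o(\delta n\kappa)$. By Lemma A.3(iii), $\|H(u)\|\,|v|\le Cn^{\iota+3\gamma}\kappa=o(\delta^2)$. The right side is therefore positive. ∎

**Proof of Theorem 4.1(i).** Put $s_2:=n\kappa s_1$ and $\omega:=n^{-\gamma/2}$. On $\mathbb R^l\times\mathbb R^d$ use the norm

$$\|(r,w)\|_*:=(|r|^2/s_1^2+|w|^2/s_2^2)^{1/2}.$$

Note that $n^{-2/3}=o(\omega s_2)$.

Consider pairs $(u,B)$ with $u\in\mathcal C$, $|B|=l$, and $\|\bar K_B\|\le2n^{1+\iota}\kappa$. The last condition is $\mathcal H_B$-measurable and holds for all pairs on $\mathcal E$. Abbreviate $M:=M_B(u)$ and $K:=\bar K_B$.

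*Step 1. The equations in one cube.* Let $A(u):=\{i;\ |r_i(u)|\le R_1s_1\}$, with $R_1$ a large constant. Residuals outside $A(u)$ keep a strict sign on the cube of $u$. For $t\in\mathbb L_B$, define

$$\Delta_t:=\Big\{a\in[0,1]^B;\ t+\sum_{i\in B}(a_i-\alpha)=0\Big\}.$$

At most $l+1$ of these sets are nonempty. Write $\Upsilon:=((r_i(u))_{i\in B},\tilde T^B(u))$.

Suppose $A(u)=B$. A point $u+v$ of the cube is stationary with zero set $B$ and multipliers $a$ if and only if $a\in\Delta_t$, with $t$ the first coordinate of $T^B(u)$, and $\Upsilon=\Xi(v,a)$. Here the first block of $\Xi(v,a)$ is $(h(u+v,X_i)-h(u,X_i))_{i\in B}$, and the second is

$$-\sum_{i\notin B}\{b_i(u)-\alpha\}\{\tilde g_i(u+v)-\tilde g_i(u)\}-\sum_{i\in B}(a_i-\alpha)\tilde g_i(u+v).$$

Let $\Xi_0(v,a)$ have first block $Mv$ and second block the last $d$ coordinates of $-Kv-M'(a-\alpha\mathbf 1)$.

On $\mathcal E$, if $T(u)=O(1)$, Lemma A.3(iii) and (A.7) give $\|H(u)-K\|\le Cn^{1-\gamma+\iota}\kappa$. The two blocks of $\Xi-\Xi_0$ are then $O(s_1^2)$ and $O(n^{\iota-\gamma}s_2+ns_1^2+s_1)$, respectively. Hence, throughout the cube,

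$$\|\Xi(v,a)-\Xi_0(v,a)\|_*\le\omega. \tag{A.8}$$

*Step 2. Volumes.* Let $\mathcal P_t$ be the image of $[-s_1/2,s_1/2]^p\times\Delta_t$ under $\Xi_0$. Let $\mathcal P_t^\delta$ be the image when the cube is shrunk by the factor $1-\delta$ and $a$ is restricted to $[\delta,1-\delta]^B$. Both are convex. Let $\mathcal J$ denote the left side of (2.2).

Label the multipliers $a_1,\dots,a_l$, and parametrize $\Delta_t$ by $a_2,\dots,a_l$. Replacing $a_1$ by $\sum a_i$ is a unimodular change of variables. Since the first row of $K$ is zero and the first column of $M$ is $\mathbf 1$, the Jacobian of $\Xi_0$ in this parametrization is $\mathcal J$. As $t$ varies, the parameter sets tile $[0,1]^{l-1}$. Therefore

$$\sum_t\operatorname{vol}(\mathcal P_t)=s_1^p\mathcal J,\qquad\sum_t\operatorname{vol}(\mathcal P_t^\delta)=\{1+O(\delta)\}s_1^p\mathcal J. \tag{A.9}$$

For $l=1$, this uses that $n\alpha$ is bounded away from the integers. It is the only place where that assumption is needed.

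In the coordinates $(r/s_1,w/s_2)$, each polytope lies in a box with $l-1$ sides of length $O(1/s_2)$ and $p$ sides of length $O(n^\iota)$. The surface area of a convex set increases under inclusion. It follows that the points within $\|\cdot\|_*$-distance $2\omega$ of the boundary of a polytope have volume

$$O(\omega n^{p\iota}s_1^ls_2^k)=O(\omega n^{p\iota}s_1^p(n\kappa)^k). \tag{A.10}$$

Suppose that the least singular value of $M$ is at least $\delta$, and let $\lambda$ be the least eigenvalue of $K|_{\ker M}$. Call the pair *regular* if $\lambda\ge\delta n\kappa$ and *excluded* if $\lambda\le-\delta n\kappa$. Regular pairs have $\Psi(M,K)=\mathcal J$, and excluded pairs have $\Psi(M,K)=0$. For all other pairs, including those with least singular value below $\delta$, (2.2) gives

$$0\le\Psi(M,K)\le\mathcal J=O(\delta n^{p\iota}(n\kappa)^k). \tag{A.11}$$

*Step 3. Cubes crossed by additional residuals.* We have

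$$P\Big(\max_{u\in\mathcal C}|A(u)|>j_0\Big)\le Cs_1^{-p}(Cns_1)^{j_0+1}.$$

Choose $j_0>p$ so that this is $O(n^{-p})$.

Consider $(u,B,A,e)$ with $B\subsetneq A$, $|A|\le j_0$, and $e\in\{0,1\}^{A\setminus B}$. Call it *crowded* if $A\subset A(u)$ and, for some $a\in[0,1]^B$, the vector

$$T^A(u)+\sum_{i\in A\setminus B}(e_i-\alpha)g_i(u)+M'(a-\alpha\mathbf 1) \tag{A.12}$$

has first coordinate zero and length at most $R_2n^\iota s_2$, where $R_2$ is a large constant. Let $\mathcal R$ be the number of crowded configurations.

Given $\mathcal H_A$, the residuals indexed by $A$ are independent of $T^A(u)$ and have bounded densities near zero. Condition (A.12) allows boundedly many values of the first coordinate of $T^A(u)$. For each, it confines the other coordinates to an $O(n^\iota s_2)$-neighborhood of a bounded convex set of dimension at most $l-1=d-k$. By Lemma A.4(i), a configuration is therefore crowded with conditional probability at most

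$$Cs_1^{|A|}(n^\iota s_2)^k\varphi_+(\bar T(u)),$$

up to a negligible term. Summing and using Lemma A.4(ii), we obtain

$$E\mathcal R\le C\sum_{j=l+1}^{j_0}(ns_1)^{j-p}(n^\iota s_2)^k=O(n^{-\gamma+k\iota}\kappa^k). \tag{A.13}$$

*Step 4. Upper and lower counts.* Let $t$ again be the first coordinate of $T^B(u)$. Define two events:

- $\mathcal A^+(u,B)$: the pair is not excluded, and $\Upsilon$ is within $\|\cdot\|_*$-distance $\omega$ of $\mathcal P_t$.
- $\mathcal A^-(u,B)$: the pair is regular, and the closed $\|\cdot\|_*$-ball of radius $\omega$ about $\Upsilon$ lies in $\mathcal P_t^\delta$.

We claim that, on $\mathcal E$,

$$\sum_{u,B}I(\mathcal A^-(u,B))-\mathcal R\le I(Z=l)\le\sum_{u,B}I(\mathcal A^+(u,B))+\mathcal R+I\Big(\max_u|A(u)|>j_0\Big). \tag{A.14}$$

Both inequalities use the following comparison. Suppose $u^\circ$ is stationary with zero set $B$ in the cube of $u$, and the least singular value of $M$ is at least $\delta$. The projections onto $\ker M$ and $\ker M_B(u^\circ)$ differ by $O(s_1/\delta)$. By Lemma A.3(iii) and (A.7), the least eigenvalue of $H(u^\circ)$ on $\ker M_B(u^\circ)$ is then

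$$\lambda+o(\delta n\kappa). \tag{A.15}$$

For the upper bound, let $u^\circ$ be a minimizer with zero set $B$ of size $l$, lying in the cube of $u$, and assume $|A(u)|\le j_0$.

If $A(u)\ne B$, take $A=A(u)$ and $e_i=b_i(u^\circ)$. Then (A.12) is the gradient at $u$ of the function $\mathcal L$ associated with $u^\circ$. This gradient vanishes at $u^\circ$, its first coordinate is constant, and $\|\nabla^2\mathcal L(u^\circ)\|\le Cn^{1+\iota}\kappa$. The configuration is therefore crowded.

If $A(u)=B$, then $T(u)=O(1)$, and (A.8) places $\Upsilon$ within $\omega$ of $\mathcal P_t$. To see that the pair is not excluded, suppose the least singular value of $M$ is at least $\delta$. Near $u^\circ$, the set where the residuals in $B$ vanish is a manifold on which $Q=\mathcal L$. Hence $\nabla^2\mathcal L(u^\circ)$ is nonnegative definite on $\ker M_B(u^\circ)$, and (A.15) gives $\lambda>-\delta n\kappa$. Thus $\mathcal A^+(u,B)$ occurs.

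For the lower bound, suppose $\mathcal A^-(u,B)$ occurs. Then $B\subset A(u)$ and $T(u)=O(1)$. If some $i$ belongs to $A(u)\setminus B$, the configuration with $A=B\cup\{i\}$ and $e_i=b_i(u)$ is crowded. At most $\mathcal R$ pairs are of this kind.

Otherwise $A(u)=B$. Since the pair is regular, $\Xi_0$ maps the shrunken domain bijectively onto $\mathcal P_t^\delta$. By (A.8), the continuous map

$$x\mapsto\Xi_0^{-1}\{\Upsilon-\Xi(x)+\Xi_0(x)\}$$

sends that compact convex domain into itself. Brouwer's theorem gives a solution of $\Xi(v,a)=\Upsilon$. This is a stationary point in the interior of the cube, with zero set $B$ and multipliers in $[\delta,1-\delta]$. By (A.15) and Lemma A.5, it is the unique global minimizer. So $Z=l$, and at most one pair is of this second kind. This proves (A.14).

*Step 5. Summation.* Given $\mathcal H_B$, the polytopes are fixed and the two blocks of $\Upsilon$ are independent. On the relevant range, the first block has density

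$$\prod_{i\in B}f_i(y_\alpha)+O(n^{-2\gamma}).$$

Apply Lemma A.4(i) to the sections at each value of the first block, and use (A.9)–(A.11). Up to negligible terms, $P(\mathcal A^+(u,B)\mid\mathcal H_B)$ is bounded above, and $P(\mathcal A^-(u,B)\mid\mathcal H_B)$ is bounded below, by

$$s_1^p\varphi_\pm(\bar T(u))\,\Psi(M,K)\prod_{i\in B}f_i(y_\alpha)\ \pm\ Cs_1^p\varphi_+(\bar T(u))\,\delta n^{p\iota}(n\kappa)^k, \tag{A.16}$$

with the corresponding signs. By Lemma 2.1 and (A.7), on $\mathcal E$ we may replace $\Psi(M,K)$ by $\Psi(M_B(\beta),K_n)$ within the same error.

Sum (A.16) over $u$ by Lemma A.4(ii) and over the at most $n^l$ sets $B$, and take expectations. Together with (A.13) and (A.14), this gives

$$P(Z=l)=E\left[\frac1{\det(nqV)}\sum_{|B|=l}\Psi(M_B(\beta),K_n)\prod_{i\in B}f_i(y_\alpha)\right]+O(\delta n^{p\iota}\kappa^k). \tag{A.17}$$

The sum in (A.17) is $n^l/l!$ times the integral of $\Psi(\cdot,K_n)$ against the $l$th power of the measure that puts mass $f_i(y_\alpha)/n$ at each $X_i$. Repeated indices contribute zero because they make $M$ rank deficient.

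Replace the $l$ factors of this product measure by $q\mu$, one at a time. Apply Lemma A.1 with the other variables and the direction of $K_n$ as parameters. This is permitted because $\Psi$ is Lipschitz and homogeneous and $Ef_i(y_\alpha)=q$. W.o.p., the sum therefore equals

$$(nq)^l\det V\,\{\Phi_k(K_n)+O(n^{-\gamma}\|K_n\|^k)\}.$$

Since $\det(nqV)=(nq)^p\det V$ and $p-l=k$, Lemma A.3(i) and (A.17) yield

$$P(Z=p-k)=E\,\Phi_k\!\left(\frac{K_n}{nq}\right)+O(n^{-\gamma/8+p\iota}\kappa^k).$$

The assertion follows because $\iota$ may be taken smaller than $\gamma/(16p)$. ∎
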